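# A One-Limit Proof of Average Optimality in Markov Control Processes with Unbounded Costs and Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Montes-de-Oca and Hernández-Lerma on the average cost optimality inequality and the existence of average cost optimal stationary policies. The theorem concerns Borel state and control spaces, nonnegative costs that are inf-compact in the control, strongly continuous transitions, and Sennott's bounds (condition C1) on the optimal discounted costs. The solution of the inequality is the limit of one increasing recursion. The discounted problems are never solved: we use neither their optimality equation, nor their optimal policies, nor the measurability of their value functions. No Fatou lemma for varying measures is needed.

**Key words:** Markov control processes, average cost, optimality inequality, monotone iteration, stationary optimal policies

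**AMS Subject Classifications:** 93E20, 90C40

## 1 Introduction

The subject of this paper is the *average cost* (AC) problem for Markov control processes on *Borel* spaces, with costs that may be *unbounded* and control sets that may be *non-compact*. Our objective is to simplify the proof of the main theorem of Montes-de-Oca and Hernández-Lerma [11, Theorem 3.3]. For nonnegative inf-compact costs and strongly continuous transitions, that theorem derives an optimality inequality and an AC-optimal stationary policy from a condition, C1, on the optimal discounted costs $V_\alpha$. It builds on Sennott [13,14], Schäl [12] and Hernández-Lerma [5]. A textbook account is in [6, Chapter 5], and later developments include [2,3,4,15].

The earlier proofs known to us have two stages.

1. One solves the discounted problems, showing that $V_\alpha$ is measurable and satisfies the dynamic programming equation. In the present setting this takes a limit of value iterates, an interchange of that limit with a minimum, a measurable selection and a verification argument.
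2. One lets $\alpha\uparrow1$ in that equation. This second limit is handled by extracting convergent subsequences of discount-optimal controls [11], by a Fatou lemma for varying measures [4,12], or by Egoroff's theorem [15]. A second selection and a second verification follow.

We remove the first stage, together with the devices used for the limit in the second. For suitable $\alpha_n\uparrow1$ and $j_n\downarrow j^*$, and with $T$ the *undiscounted* dynamic programming operator, consider

$$w_1=0,\qquad w_{n+1}=\max\{w_n,\ \alpha_nTw_n-j_n\}.$$

The functions $w_n$ are measurable and increasing by construction. The discounted costs serve only as pointwise upper bounds for them, and for this the definition of $V_\alpha$ as an infimum suffices. One intersection of nested compact sets then shows that $\lim w_n$ solves the optimality inequality. Apart from basic measure theory, the only result quoted in the proof is the classical selection theorem for Borel sets with compact sections.

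Several ingredients are borrowed. Nested compact sets of controls already occur in [11], where the functions $\inf_{k\ge n}h_{\alpha_k}$ play the role of our $w_n$. Lemma 2.4 and the verification in Theorem 3.1(c) are standard [4,5,6,12], and Lemma 2.5 is a form of the easy half of Bellman's principle. We prove all three. Value iteration with discount factors tending to one goes back to Hordijk and Tijms [7]. Iterating upward from zero to a least nonnegative solution is familiar from queues [9] and from finite energy games [1]. What we believe to be new is the comparison (3.6), which lets such an iteration replace discounted dynamic programming.

The model and two lemmas are in §2, and the theorem is proved in §3. In §4 we record some by-products of the construction.

## 2 Markov Control Processes

**Notation.** A Borel space is a Borel subset of a Polish space, and measurability refers to Borel sets. We write $\overline M(X)_+$ for the set of measurable functions $X\to[0,\infty]$, and l.s.c. for lower semicontinuous. Inequalities between functions are pointwise.

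**Markov control models.** We use the model $(X,A,Q,c)$ of [11]. The state space $X$ and the control space $A$ are Borel spaces. The controls available at $x$ form a nonempty set $A(x)\subset A$, and

$$\mathbb K:=\{(x,a)\mid x\in X,\ a\in A(x)\}$$

is measurable. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and the cost $c:\mathbb K\to[0,\infty)$ is measurable.

A *policy* $\delta=\{\delta_t\}$ is a sequence of stochastic kernels $\delta_t(\cdot|x_0,a_0,\dots,x_t)$ on $A$, concentrated on $A(x_t)$. The set of policies is $\Delta$. A *stationary policy* is identified with a measurable map $f:X\to A$ whose graph lies in $\mathbb K$. The set $\mathbb F$ of these maps is assumed nonempty.

**Performance criteria.** Let $E_x^\delta$ be the expectation under the policy $\delta$ with $x_0=x$. For $\alpha\in(0,1)$ put

$$V_\alpha(\delta,x):=\sum_{t=0}^\infty\alpha^tE_x^\delta c(x_t,a_t),\qquad J(\delta,x):=\limsup_{n\to\infty}\frac1{n+1}\sum_{t=0}^nE_x^\delta c(x_t,a_t).$$

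Their infima over $\delta\in\Delta$ are $V_\alpha(x)$ and $J(x)$. A policy $\delta$ is *AC-optimal* if $J(\delta,\cdot)=J(\cdot)$.

**Assumption 2.1.** For each $x\in X$:

(a) the set $\{a\in A(x)\mid c(x,a)\le r\}$ is compact for every $r\in\mathbb R$;

(b) the map $a\mapsto\int v(y)Q(dy|x,a)$ is continuous on $A(x)$ for every bounded measurable $v$.

**Remark 2.2.** Assumption 2.3 of [11] implies Assumption 2.1. It also requires joint lower semicontinuity of $c$, joint continuity in (b), and upper semicontinuity of $x\mapsto A(x)$. As in [2], these are not needed.

We quote the following fact from descriptive set theory. It is the compact case of the Arsenin–Kunugui theorem.

**Theorem 2.3** ([8, Theorem 18.18]). *Let $X$ and $A$ be Borel spaces, and let $D\subset X\times A$ be a Borel set whose sections $\{a\mid(x,a)\in D\}$ are all compact, possibly empty. Then the projection of $D$ on $X$ is Borel, and $D$ contains the graph of a measurable map from this projection to $A$.*

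For $u\in\overline M(X)_+$ define

$$Lu(x,a):=c(x,a)+\int u(y)Q(dy|x,a),\qquad Tu(x):=\inf_{a\in A(x)}Lu(x,a).$$

Both operators are monotone in $u$, and $Lu$ is measurable on $\mathbb K$. We close the section with two lemmas about them.

**Lemma 2.4.** *Under Assumption 2.1, let $u\in\overline M(X)_+$. Then $\{a\in A(x)\mid Lu(x,a)\le r\}$ is compact for all $x\in X$ and $r\in\mathbb R$. Moreover, the infimum defining $Tu(x)$ is attained, and $Tu\in\overline M(X)_+$.*

**Proof:** As a function of $a$, the integral $\int u\,dQ$ is the supremum over $k$ of the continuous functions $\int\min(u,k)\,dQ$. It is therefore l.s.c., and so is $c(x,\cdot)$ by Assumption 2.1(a). Hence $\{Lu(x,\cdot)\le r\}$ is a closed subset of the compact set $\{c(x,\cdot)\le r\}$. It follows that the infimum is attained (trivially so if it is infinite). Consequently $\{Tu\le r\}$ is the projection of the Borel set $\{Lu\le r\}$, and it is Borel by Theorem 2.3. $\square$

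The second lemma requires no continuity, no compactness, and no measurability of $V_\alpha$.

**Lemma 2.5.** *Let $\alpha\in(0,1)$, $m\in\mathbb R$ and $u\in\overline M(X)_+$. If $m+u\le V_\alpha$, then $\alpha(m+Tu)\le V_\alpha$.*

**Proof:** Fix $\delta\in\Delta$. For $(x,a)\in\mathbb K$, let $\delta^{x,a}$ be the policy followed after the first step, that is, $\delta^{x,a}_t(\cdot|\eta):=\delta_{t+1}(\cdot|x,a,\eta)$ for each history $\eta$ up to time $t$. Conditioning on $(a_0,x_1)$ gives

$$V_\alpha(\delta,x)=\int_{A(x)}\Big[c(x,a)+\alpha\int V_\alpha(\delta^{x,a},y)\,Q(dy|x,a)\Big]\delta_0(da|x).$$

We have $V_\alpha(\delta^{x,a},y)\ge V_\alpha(y)\ge m+u(y)$, and $c\ge\alpha c$. So the bracket is at least $\alpha(m+Lu(x,a))$, which is at least $\alpha(m+Tu(x))$. Take the infimum over $\delta$. $\square$

## 3 Average Optimality under Condition C1

Fix a state $\bar x$ and write $h_\alpha(x):=V_\alpha(x)-V_\alpha(\bar x)$.

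**Condition 1 (C1)** [11,14]. There are constants $N,M\ge0$ and $\alpha_0\in(0,1)$, and a function $b:X\to[0,\infty)$, which need not be measurable, such that:

(a) $V_\alpha$ is finite for every $\alpha\in(0,1)$;

(b) $(1-\alpha)V_\alpha(\bar x)\le M$ for $\alpha\in[\alpha_0,1)$;

(c) $-N\le h_\alpha\le b$ for $\alpha\in[\alpha_0,1)$.

By (b), the quantity $(1-\alpha)V_\alpha(\bar x)$ has limit points as $\alpha\uparrow1$, all in $[0,M]$. The constant in [11, Theorem 3.3] is such a limit point. In view of Remark 2.2, the next statement therefore contains that theorem in full.

**Theorem 3.1.** *Let Assumption 2.1 and C1 hold, and let $j^*$ be any limit point of $(1-\alpha)V_\alpha(\bar x)$ as $\alpha\uparrow1$. Then:*

(a) *some measurable function $h$ with $-N\le h\le b$ satisfies*

$$j^*+h(x)\ge\min_{a\in A(x)}\Big[c(x,a)+\int h(y)Q(dy|x,a)\Big]\quad\forall x;\tag{3.1}$$

(b) *some $f^*\in\mathbb F$ satisfies*

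$$j^*+h(x)\ge c(x,f^*(x))+\int h(y)Q(dy|x,f^*(x))\quad\forall x;\tag{3.2}$$

(c) *$J(f^*,x)=J(x)=j^*$ for all $x$; in particular, $f^*$ is AC-optimal.*

**Proof:** (a) Choose $\alpha_1<\alpha_2<\cdots$ in $[\alpha_0,1)$ with $\alpha_k\to1$ and $(1-\alpha_k)V_{\alpha_k}(\bar x)\to j^*$. Put

$$m_k:=V_{\alpha_k}(\bar x)-N,\qquad j_n:=\sup_{k\ge n}\,(1-\alpha_k)m_k.$$

By this choice and C1(c),

$$(1-\alpha_k)m_k\to j^*,\qquad j_n\downarrow j^*,\qquad 0\le V_{\alpha_k}-m_k\le b+N.\tag{3.3}$$

Define

$$w_1:=0,\qquad w_{n+1}:=\max\{w_n,\ \alpha_nTw_n-j_n\}.\tag{3.4}$$

By Lemma 2.4, this is a nondecreasing sequence in $\overline M(X)_+$. Its limit $w$ is measurable, and by (3.4)

$$\alpha_nTw_n\le j_n+w\quad\forall n.\tag{3.5}$$

The key step is the comparison

$$w_n\le V_{\alpha_k}-m_k\quad\text{whenever }k\ge n.\tag{3.6}$$

For $n=1$ it is part of (3.3). Suppose it holds for $n$, and let $k\ge n+1$. Lemma 2.5 gives $\alpha_k(m_k+Tw_n)\le V_{\alpha_k}$. Since $Tw_n\ge0$, we get

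$$\alpha_nTw_n-j_n\ \le\ \alpha_kTw_n-(1-\alpha_k)m_k\ \le\ V_{\alpha_k}-m_k.$$

Both terms of the maximum in (3.4) thus obey the bound, and (3.6) follows by induction. Together with (3.3), it gives $0\le w\le b+N$.

Now fix $x$ and consider the sets

$$D_n:=\Big\{a\in A(x)\ \Big|\ Lw_n(x,a)\le\frac{j_n+w(x)}{\alpha_n}\Big\}.$$

They are compact and nonempty by Lemma 2.4 and (3.5). They are nested, because the left side of the defining inequality is nondecreasing in $n$ and the right side is nonincreasing. So some $a$ lies in all of them, and for this $a$ monotone convergence gives

$$Lw(x,a)\le j^*+w(x).\tag{3.7}$$

Hence $h:=w-N$ satisfies $-N\le h\le b$ and (3.1). The minimum in (3.1) is attained by Lemma 2.4.

(b) The pairs $(x,a)\in\mathbb K$ satisfying (3.7) form a Borel set. Its sections are compact by Lemma 2.4, and we have just seen that they are nonempty. By Theorem 2.3, it contains the graph of some $f^*\in\mathbb F$. Subtracting $N$ from both sides of (3.7) gives (3.2).

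(c) Fix $x$, and let $S_n(\delta):=\sum_{t=0}^nE_x^\delta c(x_t,a_t)$. Since (3.7) holds on the graph of $f^*$, induction on $n$ yields

$$S_n(f^*)+E_x^{f^*}w(x_{n+1})\le(n+1)j^*+w(x).$$

As $w$ is nonnegative and finite, $J(f^*,x)\le j^*$.

Conversely, let $\delta\in\Delta$ and suppose $J(\delta,x)<r<\infty$. There is then a constant $C$ with $S_n(\delta)\le C+(n+1)r$ for all $n$. Therefore

$$m_k\le V_{\alpha_k}(\delta,x)=(1-\alpha_k)\sum_{n=0}^\infty\alpha_k^nS_n(\delta)\le C+\frac r{1-\alpha_k}.$$

Multiply by $1-\alpha_k$ and let $k\to\infty$ to obtain $j^*\le r$. Thus $J(\delta,x)\ge j^*$ for every policy $\delta$, which proves (c). $\square$

## 4 Further Results

The results of this section are not needed for Theorem 3.1. The first shows that $j^*$ and $w$ do not depend on the choice of $\{\alpha_k\}$. It also shows that (3.1) can be strict only where $h=-N$.

**Corollary 4.1.** *Under Assumption 2.1 and C1, let $j^*$, $w$ and $h=w-N$ be as in the proof of Theorem 3.1. Then:*

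(a) *$\lim_{\alpha\uparrow1}(1-\alpha)V_\alpha(x)=j^*$ for every $x$;*

(b) *$w$ is the least $u\in\overline M(X)_+$ such that $Tu\le j^*+u$;*

(c) *$w=\max\{0,Tw-j^*\}$, so equality holds in (3.1) wherever $h(x)>-N$.*

**Proof:** (a) By Theorem 3.1(c), every limit point of $(1-\alpha)V_\alpha(\bar x)$ equals $J(\bar x)$. By C1(b) the limit therefore exists, and by C1(c) we have $(1-\alpha)h_\alpha(x)\to0$.

(b) The function $w$ satisfies the inequality by (3.7). Let $u$ be any solution. If $w_n\le u$, then $\alpha_nTw_n-j_n\le Tu-j^*\le u$, so $w_{n+1}\le u$. Since $w_1=0$, we conclude that $w\le u$.

(c) The function $v:=\max\{0,Tw-j^*\}$ is measurable, and $v\le w$. Hence $Tv\le Tw\le j^*+v$, and (b) gives $w\le v$. $\square$

The construction also applies to weakly continuous transitions, provided that $T$ preserves lower semicontinuity.

**Theorem 4.2.** *Suppose that C1 and Assumption 2.1(a) hold, and that Assumption 2.1(b) holds for bounded continuous $v$. Suppose also that $Tu$ is l.s.c. for every l.s.c. function $u:X\to[0,\infty)$. Then the conclusions of Theorem 3.1 hold with an l.s.c. function $h$.*

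**Proof:** A nonnegative l.s.c. function on $X$ is an increasing limit of bounded continuous nonnegative functions. Using these in place of $\min(u,k)$ proves Lemma 2.4 for l.s.c. $u$. The induction that gives (3.6) now also shows that each $w_n$ is finite and l.s.c. Hence $w=\sup_nw_n$ is l.s.c. The proof of Theorem 3.1 applies Lemma 2.4 only to the functions $w_n$ and $w$, so it goes through unchanged. $\square$

**Remark 4.3.** The hypothesis on $T$ does not follow from lower semicontinuity of $c$ and inf-compactness in the control [10]. All the hypotheses of Theorem 4.2 other than C1 do hold under Assumption (W\*) of Feinberg, Kasyanov and Zadoianchuk [4, Lemmas 3.3 and 3.4]. In that case the existence of an AC-optimal stationary policy is due to them, under a condition weaker than C1.

## 5 Concluding Remarks

Under Assumption 2.1 and C1, we have obtained the optimality inequality and an AC-optimal stationary policy from the recursion (3.4), the comparison (3.6), and one intersection of compact sets.

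By (3.6), our solution satisfies $h\le\liminf_kh_{\alpha_k}$. The right side is the solution used in [11], and the two need not coincide. Since the proof never produces discount-optimal controls, it says nothing about their convergence; for that question see [4,12]. The comparisons of C1 with other conditions in [11, §§4–5] are separate statements and have not been reproved here.
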